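# Condition based maintenance of three-state assets at failure-generated opportunities: when the Poisson model can be trusted

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network of assets, the failure of one asset is an opportunity to maintain others. These opportunities are usually replaced by Poisson processes, so that each asset can be analyzed separately. We determine when this is justified for the model of Drent, Kapodistria and Resing: three-state assets with exponential sojourn times, imperfect maintenance with a common success probability, and periodic scheduled opportunities that cost no more than unscheduled ones. The number of assets is arbitrary, and their rates and costs may differ.

If the relation "gives an opportunity to" is transitive, as it is within one wind park, the self-consistent Poisson model predicts the optimal long-run cost within a factor 2. Moreover, a decentralized policy computed from a convex program is within a factor 3 of the centralized optimum. On every non-transitive network, both ratios are unbounded over the choice of rates and costs. For a single site, we further prove that the least expected number of failures lies between $\sqrt{2/\pi}$ and $1$ times its prediction by the Poisson model with time-varying rates. Both of these constants are best possible.

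## 1 Introduction

When engineers travel to a wind park to repair a failed turbine, they can also service the turbines that show signs of wear. Such *unscheduled opportunities* complement the *scheduled opportunities* of a service contract. Drent, Kapodistria and Resing [6] found the optimal way for one asset to use both when maintenance may be unsuccessful. They take the unscheduled opportunities to be Poisson, an assumption commonly supported by the Palm–Khintchine theorem.

That theorem concerns independent failure streams. In a network, the assets are maintained at the same instants, and every prevented failure removes an opportunity for the others. The opportunity process therefore depends on the policy, and a planner may even steer it. In [6], the multi-dimensional network model is named as the most important open direction, together with the concern that the Poisson approximation may be inaccurate for few assets. We study the dependence created by the opportunities and ask:

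(i) On which networks does the Poisson model predict the optimal cost?

(ii) Can single-asset rules be assembled into a good policy for the network?

(iii) How large can the error in the predicted number of failures be?

**Main contributions.** For the three-state model of Section 3, we obtain the following answers.

1. The Poisson model predicts the optimal cost within a constant factor, uniformly in the rates and costs, if and only if the network is transitive. The factor is then at most 2 (Theorem 1).
2. The rule of [6], combined with a quota of defects that are deliberately run to failure, is within a factor 3 of the best decentralized policy on every network. On transitive networks it is within a factor 3 of the best policy of any kind (Theorem 2).
3. At a single site, the time-varying Poisson model never underestimates the least expected number of failures, and it overestimates it by at most the sharp factor $\sqrt{\pi/2}$ (Theorem 3). The worst case is approached by large sites.

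**Outline of this paper.** Section 2 reviews related work and Section 3 describes the model. Section 4 treats the cost in general networks and Section 5 the failures at a single site. Section 6 gives examples and Section 7 concludes. The proofs are in the appendices.

## 2 Literature review

Our assets follow the delay time model of Christer [3] and the $(p,q)$-rule of Nakagawa [11]. Opportunistic replacement goes back to Radner and Jorgenson [13], whose opportunities come from parts with exponential lifetimes. Zhu et al. [14] and Poppe et al. [12] study one monitored component, with opportunities supplied by the rest of the system. Kálosi et al. [10] and Drent et al. [6] derive optimal single-asset policies under Poisson opportunities, for perfect and imperfect maintenance, respectively. These two papers are the closest to ours.

For several monitored components, Castro et al. [2] evaluate the cost of a given strategy, and Zhu and Xiang [15] give structural results and algorithms. Bhustali et al. [1] study the loss from decentralization by reinforcement learning. Diamond and Gilbert [4] decompose a network exactly into groups that do not interact. We know of no earlier bound on the error of the Poisson model that is uniform in the number of assets and in their parameters.

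The constant $\sqrt{2/\pi}$ is familiar as the rate of a renewal process with hazard function $t$. This is an extreme case of the additive-increase multiplicative-decrease processes studied in [7, 9]. The $q$-products of Appendix E also occur there and in queues with binomial transitions [8]. For opportunities that form an exogenous renewal process, see [5].

## 3 Model description

**The network.** There are $N$ assets, all initially perfect. We write $X_i(t)=0$ if asset $i$ is perfect and $X_i(t)=1$ if it is defective ("satisfactory" in [6]). A perfect asset becomes defective at rate $a_i>0$. A defective asset fails at rate $b_i>0$ and is then replaced at once, at cost $c_i^{\rm cm}\ge0$. These rates are $\mu_2$ and $\mu_1$ in [6].

Scheduled opportunities (SOs) occur for all assets at $\tau,2\tau,\dots$, where $\tau\in(0,\infty]$. Unscheduled opportunities (USOs) are specified by a loopless directed graph: $j\to i$ means that every failure of $j$ is a USO for $i$. At an opportunity, a defective asset may receive one attempt at preventive maintenance (PM). The attempt costs $c_i^{\rm so}$ or $c_i^{\rm uso}$, with $0\le c_i^{\rm so}\le c_i^{\rm uso}$. It succeeds independently with probability $p\in(0,1]$, and otherwise changes nothing. We put
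$$q=1-p,\qquad \gamma_i=a_i+b_i,\qquad \beta_i=\gamma_i+p/\tau,\qquad \lambda_i(w)=\sum_{j\to i}b_jw_j\quad(w\in\mathbb R_+^N),$$
and we use $0^0=1$.

The network is *transitive* if $k\to j\to i$ and $k\ne i$ imply $k\to i$. A *single site* is the complete graph. Separate sites and hierarchies of subsystems are also transitive.

Let $g^*$ be the infimum of the long-run expected cost rate (a limit superior) over all non-anticipating policies. A policy is *decentralized* if the decisions on each asset use only the time, that asset's own history, private randomization and past failure reports. A failure report is broadcast by an asset when it fails, and may contain anything known to that asset. Let $g^{\rm dec}\ge g^*$ be the infimum over decentralized policies.

**The Poisson model.** Here asset $i$ is a separate copy of the model of [6], with Poisson USOs of constant rate $\lambda_i$. Each copy follows a policy whose long-run averages exist, and is defective for a fraction $x_i$ of the time. The choice is *self-consistent* if $\lambda_i\le\lambda_i(x)$ for all $i$. Requiring equality would make no difference, since surplus opportunities can be discarded at random. Let $g^{\rm P}$ be the infimum of the total cost rate over self-consistent choices.

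Let $g_i(\lambda)$ be the optimal cost rate of copy $i$ at USO rate $\lambda$. By the same thinning argument, $g_i$ is non-increasing.

**Episodes.** We give asset $i$ independent Poisson clocks of rates $a_i$ and $b_i$. An $a$-ring sets $X_i=1$. A $b$-ring sets $X_i=0$, and is a failure if $X_i$ was $1$. The $a$-rings of an already defective asset can be simulated privately. Each SO and each $b$-ring carries one independent coin per asset, which decides the outcome of a possible attempt.

An *episode* of $i$ starts at each of its $a$-rings. It ends at the next ring of either clock of $i$, or at an earlier successful PM. Thus $X_i=1$ exactly when an episode is running, and the starting times of episodes do not depend on the policy.

## 4 Long-run rate of cost

### 4.1 Accuracy of the Poisson model

**Theorem 1.** *Fix the graph, $p$ and $\tau$.*

*(a) For all rates and costs, $\frac12g^{\rm P}\le g^{\rm dec}\le2g^{\rm P}$.*

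*(b) If the graph is transitive, then for all rates and costs,*
$$\tfrac12g^{\rm P}\le g^*\le2g^{\rm P}\qquad\text{and}\qquad g^{\rm dec}\le3g^*.$$

*(c) If the graph is not transitive, there is a sequence of rates and costs along which $g^*$ stays bounded while $g^{\rm P}$ and $g^{\rm dec}$ tend to infinity.*

*Proof.* See Appendix D. ∎

To see the role of transitivity, suppose that $k\to j\to i$ but $k\not\to i$. A planner can use the failures of $k$ to keep $j$ in good condition, and stop doing so whenever $i$ needs a visit. Asset $i$ then receives opportunities on demand. In a transitive network, every event used to hold $j$ back is already an opportunity for $i$ or a failure of $i$.

### 4.2 A decentralized policy

For $w$ with $0\le w_i\le a_i/\gamma_i$, define the *quota policy* as follows.

- Each episode of asset $i$ is *marked* independently with probability $\gamma_iw_i/a_i$. A marked episode receives no PM. A failure report states whether the episode was marked.
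- During unmarked episodes, asset $i$ follows the optimal single-asset rule for rate $\lambda_i(w)$, derived in [6] and recalled in Appendix A. It counts as USOs only the marked failures of the assets $j\to i$.

To choose $w$, let
$$\psi_i(x)=c_i^{\rm cm}b_ix+\frac{c_i^{\rm so}}p(a_i-\gamma_ix)+\frac{c_i^{\rm uso}-c_i^{\rm so}}p(a_i-\beta_ix)^+,$$
and solve
$$\min_{w,x}\ \sum_i\big[c_i^{\rm cm}b_iw_i+\psi_i(x_i)\big]\quad\text{subject to}\quad 0\le w_i,x_i\le\frac{a_i}{\gamma_i},\quad x_i\big(\beta_i+p\lambda_i(w)\big)\ge a_i.\tag{1}$$
This is a second-order cone program with $O(N)$ variables. In comparison, the exact decision process has $2^N$ conditions and a continuous clock.

**Theorem 2.** *On every network, the cost rate of asset $i$ under the quota policy is at most*
$$c_i^{\rm cm}b_iw_i+g_i(\lambda_i(w)).\tag{2}$$
*If $w$ solves (1), the total cost rate is at most $3g^{\rm dec}$. If in addition the network is transitive, it is at most $3g^*$.*

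*Proof.* See Appendix C. ∎

## 5 Number of failures at a single site

At a single site we obtain sharp constants for the number of failures, which is also the number of unscheduled visits. We use the Poisson model in which every asset is maintained at every opportunity, and in which its USO rate at each time equals the expected failure rate of the others at that time. The failure rates $f_i(t)$ and their sum $F(t)$ then satisfy
$$f_i'=a_ib_i-f_i\big(\gamma_i+p(F-f_i)\big),\qquad f_i(0)=0,\qquad f_i(n\tau)=qf_i(n\tau-).\tag{3}$$
Put $\nu^{\rm P}(T)=\int_0^TF(t)\,dt$. In the true network, let $\nu^*(T)$ be the infimum over all policies of the expected number of failures in $[0,T]$. Let $\nu^{\rm all}(T)$ be this expectation when every defective asset is maintained at every opportunity.

**Theorem 3.** *Consider a single site with arbitrary $N$, rates, $p$ and $\tau$. Let $T$ be a multiple of $\tau$, or any positive number if $\tau=\infty$. Then*
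$$\sqrt{2/\pi}\;\nu^{\rm P}(T)\le\nu^*(T)\le\nu^{\rm all}(T)\le\nu^{\rm P}(T).$$
*Neither of the constants $\sqrt{2/\pi}$ and $1$ can be improved uniformly over these parameters.*

*Proof.* See Appendix E. ∎

### 5.1 Special cases

With *only unscheduled opportunities*, the solution of (3) converges to its equilibrium (Appendix E.2). In the long run, Theorem 3 then bounds the error of the usual constant-rate approximation.

With *equal PM costs* $c_i^{\rm so}=c_i^{\rm uso}=c_i^{\rm pm}$, suppose that $c_i^{\rm cm}-\gamma_ic_i^{\rm pm}/(pb_i)$ has the same value $\tilde c>0$ for all $i$. This covers identical assets that are worth maintaining. By (5) below, the cost rate is $\tilde c$ times the total failure rate plus $\sum_ia_ic_i^{\rm pm}/p$. Hence $g^*$ lies between $\sqrt{2/\pi}$ and $1$ times the cost rate predicted by (3).

## 6 Numerical results

Throughout this section, $p=1$ and $\tau=\infty$.

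### 6.1 Influence of the number of assets

Consider a site with $a_i=b_i=1$ at which all opportunities are used. Its failures form a renewal process of rate $\big(\int_0^\infty(1+t)^Ne^{-Nt}dt\big)^{-1}$, while the Poisson model predicts $N/(1+\sqrt N)$.

| $N$ | 1 | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| True rate | 0.500 | 0.800 | 1.038 | 1.424 | 2.146 | $\sim\sqrt{2N/\pi}$ |
| Poisson rate | 0.500 | 0.828 | 1.098 | 1.545 | 2.403 | $\sim\sqrt N$ |
| Ratio | 1 | 0.966 | 0.946 | 0.922 | 0.893 | 0.798 |

The error does not vanish for large $N$, contrary to what the Palm–Khintchine argument suggests.

### 6.2 Influence of the quota

Take a site with $N+1$ assets, unit rates and free PM. One asset has $c^{\rm cm}=1$ and the others have $c^{\rm cm}=N^{-2}$. For every $\lambda$, the single-asset rule uses all opportunities. By Section 6.1 and symmetry, the resulting cost is of order $N^{-1/2}$.

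Now take $w_i=1/2$ for the cheap assets and $w_i=0$ for the expensive one. By (2), the cost is at most $1/(2N)+1/(2+N/2)$. Omitting the quota can thus lose a factor of order $\sqrt N$.

### 6.3 The constant in Theorem 1(b)

Take two assets with $1\to2$ and free PM. Let $a_1=b_1=1$, $c_1^{\rm cm}=0$, $a_2=b_2=\delta$ and $c_2^{\rm cm}=\delta^{-2}$. The long-run mean time since the last failure of asset 1 is $3/2$, so $g^*\le3/2$. On the other hand, $g^{\rm P}=1/(2\delta+1/2)\to2$ as $\delta\to0$. The constant $1/2$ therefore cannot be raised above $3/4$.

## 7 Conclusion

For three-state exponential assets, transitivity decides whether the Poisson model predicts the optimal cost within a constant factor. On transitive networks, the single-asset rule needs only a run-to-failure quota to come within a factor 3 of the optimum. At a single site, the worst-case error in the predicted number of failures is exactly the factor $\sqrt{\pi/2}$.

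We do not claim that the constants in Theorems 1 and 2 are sharp. In particular, the best lower constant in Theorem 1(b) lies in $[1/2,3/4]$. Our results do not cover additional degradation states, dependent degradation or the deferral of planned maintenance.

## Appendix A. The single-asset model

We drop the index $i$. The optimality equation for the relative cost $D(t)$ of a defect, which is $F_1-F_2$ in [6], reads
$$\begin{aligned}-D'&=c^{\rm cm}b-\gamma D-\lambda(pD-c^{\rm uso})^+&&\text{between SOs},\\ D(t-)&=D(t)-(pD(t)-c^{\rm so})^+&&\text{at SOs}.\end{aligned}\tag{4}$$
Solving backwards over one period is a contraction with factor at most $e^{-\gamma\tau}$. So there is a unique periodic solution. For $\tau=\infty$ we take the constant solution.

The *single-asset rule* attempts PM exactly when $pD(t)$ exceeds the cost of the attempt. By Dynkin's formula, the accumulated cost plus $X(t)D(t)-a\int_0^tD$ is a submartingale under every policy, and a martingale under this rule. Hence the rule is optimal, and $g(\lambda)$ is $a$ times the time average of $D$.

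The following bookkeeping applies to any asset, in either model. Let $m$ be its defective fraction of time, and let $U$ and $S$ be its rates of successful PM at USOs and SOs. Flow balance gives $a=\gamma m+U+S$. Hence $m\le a/\gamma$, and the cost rate is
$$C=c^{\rm cm}bm+\frac{c^{\rm so}}p(a-\gamma m)+\frac{c^{\rm uso}-c^{\rm so}}pU.\tag{5}$$

**Lemma 1.** *If $a/(\beta+p\lambda)\le x\le a/\gamma$, then some single-asset policy has $m=x$ and cost at most $\psi(x)$. In particular, $g(\lambda)\le\psi(x)$.*

*Proof.* Attempt PM with probability $\theta_1$ at SOs and $\theta_2$ at USOs. Then $U=\theta_2p\lambda m$. In the periodic regime, $\mathbb P(X(t)=1)$ is monotone between SOs and can only drop at SOs. It is therefore largest just before an SO, so $S\ge\theta_1pm/\tau$.

Move $(\theta_1,\theta_2)$ from $(0,0)$ to $(1,0)$ and then to $(1,1)$. Then $m$ moves continuously from $a/\gamma$ to a value at most $a/(\beta+p\lambda)$. Stop when $m=x$. Either $\theta_2=0$ and $U=0$, or $\theta_1=1$ and $U\le a-\beta x$. Now apply (5). ∎

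## Appendix B. Lower bounds for the network

Fix a network policy. Choose horizons $T_n\to\infty$ along which the expected time averages $m_i,U_i,S_i$ converge for all $i$, and define $C_i$ by (5). The cost rate of the policy is at least $\sum_iC_i$. All averages below are taken along this sequence.

**Lemma 2.** *Let $\Phi(x)=\prod_j\varphi_j(x_j)$ with $0\le\varphi_j(1)\le\varphi_j(0)$. If any PM decision is applied in state $x$, the resulting state $X^+$ satisfies*
$$\mathbb E\Phi(X^+)\le\prod_j\big(p\varphi_j(0)+q\varphi_j(x_j)\big)\le p\Phi(0)+q\Phi(x).$$

*Proof.* The middle term corresponds to attempts on all defective assets, which maximizes $\Phi(X^+)$. As a function of $p$, it is a product of non-negative, non-decreasing affine functions. It is therefore convex and lies below its chord on $[0,1]$. ∎

**Lemma 3.** *If the policy is decentralized or the network is transitive, then $2m_i\big(\beta_i+p\lambda_i(m)\big)\ge a_i$ for all $i$.*

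*Proof.* Let $\sigma(s,t)$ be the probability that an episode of $i$, started by inserting an $a$-ring at time $s$, is still running at time $t$. The Mecke formula for Poisson processes gives
$$\mathbb P(X_i(t)=1)=a_i\int_0^t\sigma(s,t)\,ds.\tag{6}$$

*Decentralized policies.* The episode survives if $(s,t]$ contains no ring of $i$ and no opportunity for $i$ whose coin shows success. The inserted ring cannot affect other assets before the next $b$-ring of $i$. So this event has the same probability without the insertion, and the union bound gives
$$\sigma(s,t)\ge1-\gamma_i(t-s)-p\,\mathbb E[\text{number of opportunities for $i$ in }(s,t]].$$
Average over $t$ with $v=t-s$ fixed. By (6) and Fatou's lemma,
$$m_i\ge a_i\int_0^\infty\big(1-(\beta_i+p\lambda_i(m))v\big)^+dv,$$
which is the claim.

*Transitive networks.* Fix $t$ and let $J=\{j:j\to i\}$. For $j\in J$, consider a copy of $j$ that is in state $x$ at time $s$ and is never maintained. Let $\varphi_j(s,x)$ be the expectation of $q$ raised to its number of failures in $(s,t]$. Coupling by the clocks shows that $\varphi_j(s,1)\le\varphi_j(s,0)\le1$. The backward equation is
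$$\partial_s\varphi_j(s,x)+a_j\big(\varphi_j(s,1)-\varphi_j(s,x)\big)+b_jx\big(q\varphi_j(s,0)-\varphi_j(s,1)\big)=0.\tag{7}$$
Put $\Phi(s,x)=q^{n(s,t)}\prod_{j\in J}\varphi_j(s,x_j)$, where $n(s,t)$ counts the SOs in $(s,t]$.

The true failures of $j$ in $(s,t]$ are among those of the unmaintained copy started from $X_j(s)$ with the same clocks. The episode therefore survives if no clock of $i$ rings and its coins are unsuccessful at all SOs and all failures of these copies. Hence
$$\sigma(s,t)\ge e^{-\gamma_i(t-s)}\,\mathbb E\Phi(s,X(s)).$$

By transitivity, assets in $J$ can be maintained only at SOs and at failures in $J\cup\{i\}$. Using (7), the drift of $\Phi(s,X(s))$ between SOs is
$$\sum_{j\in J}b_jX_j\big[\mathbb E\Phi(s,X^+)-q\Phi(s,X-e_j)\big]+b_iX_i\big[\mathbb E\Phi(s,X^+)-\Phi(s,X)\big].$$
Here $e_j$ is the $j$th unit vector, and $X^+$ is the state after the corresponding failure and the ensuing PM. At an SO, the expected jump is $\mathbb E\Phi(s,X^+)-q\Phi(s,X)$. By Lemma 2, this jump and each bracket are at most $p$. Since $\Phi(t,\cdot)=1$,
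$$1-\mathbb E\Phi(s,X(s))\le p\,n(s,t)+p\,\mathbb E[\text{number of failures in $J\cup\{i\}$ during }(s,t]].$$
Let $L=p\big(1/\tau+\lambda_i(m)+b_im_i\big)$. Averaging as before,
$$m_i\ge a_i\int_0^{1/L}e^{-\gamma_iv}(1-Lv)\,dv\ge\frac{a_i}{\gamma_i+2L}.$$
The last step follows by integrating $-\frac d{dv}\big[e^{-\gamma_iv}(1-Lv)^2\big]\le(\gamma_i+2L)e^{-\gamma_iv}(1-Lv)$. Finally, $b_im_i\le a_ib_i/\gamma_i\le\gamma_i/4$, so $\gamma_i+2L\le2\big(\beta_i+p\lambda_i(m)\big)$. ∎

**Lemma 4.** *Under the assumption of Lemma 3, put $x_i=\min\{2m_i,a_i/\gamma_i\}$. Then $x\ge m$, the pair $(w,x)=(m,x)$ is feasible in (1), and $\psi_i(x_i)\le2C_i$.*

*Proof.* The first two claims follow from $m_i\le a_i/\gamma_i$ and Lemma 3.

Consider an episode that ends within time $v$ of its start. Either it ends by PM at a USO, or within that time there is a ring of $i$ or an SO with a successful coin. On average, episodes lasting longer than $v$ therefore start at rate at least $a_i-U_i-a_i\beta_iv$. Integrating the positive part over $v$ gives
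$$m_i\ge\frac{(a_i-U_i)^2}{2a_i\beta_i}\ge\frac{a_i-2U_i}{2\beta_i}.$$
Hence $(a_i-\beta_ix_i)^+\le2U_i$, the left side being zero if $x_i=a_i/\gamma_i$. Since $m_i\le x_i\le2m_i$, each term of $\psi_i(x_i)$ is at most twice the corresponding term of (5). ∎

## Appendix C. Proof of Theorem 2

Let $I_j(t)$ indicate that a marked episode of $j$ is running. At each ring of either clock of $j$, it is redrawn and equals 1 with probability $w_j$. Both $I_j$ and the marked failures of $j$ depend only on the clocks and marks of $j$, so they are independent across assets. We may take the $I_j$ to be stationary, because their initial values are forgotten at the first ring. Marked episodes of $i$ then cost $c_i^{\rm cm}b_iw_i$ per time unit.

Consider an unmarked episode of $i$ that starts at time $s$. Let $D$ solve (4) with $\lambda=\lambda_i(w)$, and let $\theta(t)=\mathbf 1\{pD(t)>c_i^{\rm uso}\}$. For $j\to i$, let $\Pi(t)$ be the product of $1-p\theta(v)$ over the marked failure times $v\in(s,t]$ of $j$. Put $n(t)=\mathbb E\Pi(t)$ and $n_1(t)=\mathbb E[I_j(t)\Pi(t)]$. Then
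$$n'=-p\theta b_jn_1,\qquad n_1'=\gamma_j(w_jn-n_1),\qquad n_1(s)=w_jn(s).$$
As $n'\le0$, we have $(n_1-w_jn)'\ge-\gamma_j(n_1-w_jn)$. Thus $n_1\ge w_jn$, and so $-n'/n\ge p\theta b_jw_j$. By independence, the hazard rate $h(t)$ at which the episode ends at a USO is the sum of these rates over $j\to i$. It satisfies $h\ge p\theta\lambda$, and it vanishes when $\theta=0$.

Let $R(t)$ be the survival probability of the episode. Between SOs, $R'=-(\gamma_i+h)R$, and expected cost accrues at rate $R\,(c_i^{\rm cm}b_i+c_i^{\rm uso}h/p)$. By (4), this rate plus $(RD)'$ equals
$$R\Big[\lambda(pD-c_i^{\rm uso})^+-\frac hp(pD-c_i^{\rm uso})\Big]\le0.$$
At an SO, the expected cost plus the jump of $RD$ is zero. So the episode costs at most $D(s)$ in expectation. Unmarked episodes start at a constant rate of at most $a_i$, and thus cost at most $g_i(\lambda)$ per time unit. This proves (2).

If $w$ solves (1), then by Lemma 1 the total cost is at most the value of (1). For any policy covered by Lemma 4, this value is at most
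$$\sum_i\big(c_i^{\rm cm}b_im_i+2C_i\big)\le3\sum_iC_i.$$
Taking infima proves both guarantees. ∎

## Appendix D. Proof of Theorem 1

**Parts (a) and (b).** Take a policy covered by Lemma 4. Apply Lemma 1 to each asset, with rate $\lambda_i(m)$ and the $x_i$ of Lemma 4. This choice is self-consistent because $x\ge m$, and it costs at most $2\sum_iC_i$. Hence $g^{\rm P}\le2g^{\rm dec}$ always, and $g^{\rm P}\le2g^*$ on transitive networks.

Conversely, take a self-consistent choice with defective fractions $x_i$, and run the quota policy with $w=x$. Each of the two terms in (2) is at most the cost of copy $i$ in that choice. Hence $g^*\le g^{\rm dec}\le2g^{\rm P}$. The bound $g^{\rm dec}\le3g^*$ follows from Theorem 2.

**Part (c).** Choose distinct assets with $k\to j\to i$ and $k\not\to i$. For $n\ge1$, set
$$a_k=b_k=n^4,\qquad a_j=b_j=n^2,\qquad c_j^{\rm cm}=1,\qquad c_i^{\rm cm}=n^2.$$
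All other rates are 1 and all other costs are 0.

Under a decentralized policy, let $f=b_jm_j$ and $\kappa=2+1/\tau+N$. Since $k\not\to i$, we have $\lambda_i(m)\le f+N$. By Lemma 3, the cost is at least
$$f+\frac{n^2}{2(\kappa+f)}\ge\sqrt2\,n-\kappa.$$
Thus $g^{\rm dec}\to\infty$, and $g^{\rm P}\to\infty$ by (a).

Now consider the following centralized policy. Maintain $i$ at the failures of $j$. Maintain $j$ at those failures of $k$ that occur while $X_i=0$. Perform no other PM.

Periods with $X_i=1$ start at rate at most 1. During such a period $j$ is not maintained. So the period contains on average at most $1/p$ failures of $j$, and has mean length at most $2/(pn^2)$. These periods cost at most $1/p+2/p$ per time unit.

All other costs come from failures of $j$ in the set $\{X_j=1,X_i=0\}$. This set is entered at rate at most $n^2+1$. Each stay ends no later than the first failure of $k$ whose coin for $j$ is successful, and so has mean length at most $2/(pn^4)$. These failures occur at rate at most $2n^2(n^2+1)/(pn^4)\le4/p$. Hence $g^*\le7/p$. ∎

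The zero costs are inessential: adding $n^{-4}$ to every cost raises the last bound by at most $N/p$.

## Appendix E. Proof of Theorem 3

Both inequalities use the solution of (3) run backwards in time. Put $\hat f_j(t)=f_j((T-t)-)$ for $0\le t<T$, with $\hat f_j(T)=0$, and let $\hat F=\sum_j\hat f_j$. The SOs in $(0,T)$ are symmetric under $t\mapsto T-t$, so $\hat f_j(t-)=q\hat f_j(t)$ at each of them. From (3), $0\le f_j\le a_jb_j/\gamma_j$.

### E.1 The upper bound

Let $W_n=\prod_{l>n}(1-q^l)$ for $n\ge0$, and $W_{-1}=0$. Then $W_{n-1}=(1-q^n)W_n$ and $W_n\to1$. Hence $\mathbb P(\Xi=q^n)=q^nW_n$, taken over the $n\ge0$ with $q^n>0$, defines a random variable $\Xi$. For every polynomial $Q$, telescoping gives
$$\sum_{n\ge0}W_n\big[Q(q^{n+1})-(1-q^n)Q(q^n)\big]=Q(0).\tag{8}$$
Taking $Q(\xi)=\xi$ shows that $\mathbb E\Xi=p$.

Put $z_j=\hat f_j/a_j\in[0,1]$. For a time $t$ and a state $x$, define
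$$G(\xi)=\prod_j(1-\xi z_jx_j),\qquad V(t,x)=\sum_{n\ge0}W_n\big(1-G(q^n)\big)\ge0,$$
and let $G_j$ be $G$ without its $j$th factor. The series and its time derivative converge geometrically. On $[0,1]$, $G$ and $G_j$ are non-increasing and convex.

Let $\mathcal A$ denote the drift between SOs, including the time derivative, when all opportunities are used. Then
$$\mathcal AG(\xi)=\sum_j\Big\{-\xi x_jz_j'G_j(\xi)-\xi\hat f_j(1-x_j)G_j(\xi)+b_jx_j\big[G_j(q\xi)-(1-\xi z_j)G_j(\xi)\big]\Big\}.$$
We substitute
$$-z_j'=b_j-z_j\big(\gamma_j+p(\hat F-\hat f_j)\big),\qquad(1-x_j)G_j=G-x_j(1-\xi z_j)G_j,\qquad\sum_jx_jz_jG_j=-G',$$
where $G'=\partial G/\partial\xi$. This gives
$$\mathcal AG(\xi)=-\xi\hat F\big[G(\xi)-pG'(\xi)\big]+\sum_jx_j\Big\{b_j\big[G_j(q\xi)-(1-\xi)G_j(\xi)\big]-z_j\hat f_j\,\xi(\xi-p)G_j(\xi)\Big\}.$$
Summing over $\xi=q^n$ with weights $W_n$, and applying (8) to $G_j$, we obtain
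$$\sum_jb_jx_j+\mathcal AV=\hat F\,\mathbb E\big[G(\Xi)-pG'(\Xi)\big]+\sum_jx_jz_j\hat f_j\,\mathbb E\big[(\Xi-p)G_j(\Xi)\big].$$
Each expectation in the last sum is a covariance of $\Xi$ with a non-increasing function of $\Xi$, so it is non-positive. By convexity, $\xi[G(\xi)-pG'(\xi)]\le G(q\xi)-(1-\xi)G(\xi)$, so the first expectation is at most 1 by (8). Therefore
$$\sum_jb_jx_j+\mathcal AV\le\hat F.$$
At an SO, PM replaces each $z_j(t)$ in $G$ by $qz_j(t)=z_j(t-)$ in expectation, so the expected jump of $V$ is zero. Since $V(0,0)=0$ and $V\ge0$, Dynkin's formula gives $\nu^{\rm all}(T)\le\int_0^T\hat F=\nu^{\rm P}(T)$.

### E.2 An inequality for the Poisson model

Put $\ell_j=pf_j$, $\ell=\sum_j\ell_j$ and $K_j=pa_jb_j$. Since $\gamma_j^2\ge4K_j$, we can write
$$P_j(x)=x^2-\gamma_jx+K_j=(\eta_j-x)(\zeta_j-x),\qquad0<\eta_j\le\zeta_j.$$
Equation (3) becomes $\ell_j'=P_j(\ell_j)-\ell\ell_j$, and $0\le\ell_j\le K_j/\gamma_j<\eta_j$.

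**Lemma 5.** *At all times, $\ell\,\ell_j\le K_j-\eta_j\ell_j$.*

*Proof.* Let $Y$ solve $Y'=1-\ell Y$ with $Y(0)=0$, and let it be multiplied by $q$ at each SO. Put $Y_j=\ell_j/(K_j-\eta_j\ell_j)$. Then
$$Y_j'=\frac{\zeta_j(\eta_j-\ell_j)}{\eta_j(\zeta_j-\ell_j)}-\frac{\zeta_j}{\zeta_j-\ell_j}\,\ell Y_j\le1-\ell Y_j,$$
and at an SO, $Y_j$ is multiplied by at most $q$. Hence $Y_j\le Y$, and it suffices to prove that $\ell Y\le1$.

For $L\ge0$, the smaller root of $P_j(x)=Lx$ is positive, continuous and decreasing in $L$. So there are $\ell_j^*\in(0,\eta_j)$ with $P_j(\ell_j^*)=\ell^*\ell_j^*$, where $\ell^*=\sum_j\ell_j^*$. Define
$$r_0=1-\ell^*Y,\qquad r_j=1-\frac{\ell_j}{\ell_j^*},\qquad\omega_j=\frac{\ell_j^*}{\ell^*},\qquad A=\sum_{j\ge1}\omega_jr_j=1-\frac{\ell}{\ell^*}.$$
All the $r$'s start at 1, and each SO maps $r$ to $p+qr$. Between SOs, with $\delta_j=\gamma_j-\ell_j-\ell_j^*\ge0$,
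$$r_0'=-\ell r_0-\ell^*A,\qquad r_j'=-(\ell+\delta_j)r_j-\ell^*A.\tag{9}$$

We claim that $B=r_0-\sum_{j\ge1}\omega_jr_j^-$ stays positive, where $r^-=\max\{-r,0\}$. Initially $B=1$. As long as $B>0$, we have $r_0>0$. The difference $r_0-r_j$ starts at zero, is multiplied by $q$ at SOs, and satisfies
$$(r_0-r_j)'=-(\ell+\delta_j)(r_0-r_j)+\delta_jr_0.$$
So $r_j\le r_0$, and hence $A\le B$. By (9), almost everywhere,
$$B'\ge-\ell B-2\ell^*A^+\ge-(\ell+2\ell^*)B.$$
At an SO, the new value of $B$ is at least $p+qB$. Thus $B$ never reaches zero.

Consequently $A\ge-\sum_j\omega_jr_j^-\ge-r_0$, and $\ell Y=(1-A)(1-r_0)\le1-r_0^2\le1$. ∎

If $\tau=\infty$, then (9) also gives $\big(\sum_j\omega_jr_j^2\big)'\le-2\ell\sum_j\omega_jr_j^2$. By (3), $\ell$ is eventually bounded away from zero. Hence $\ell_j\to\ell_j^*$, as used in Section 5.1.

### E.3 The lower bound

Consider an auxiliary site that is maintained at all SOs and at no USO. Its assets are independent. Let $S(s,t)$ be the expectation of $q$ raised to its number of failures in $(s,t]$, when all assets are perfect at time $s$.

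**Step 1: an inequality for every policy.** Fix $t$. Define $\varphi_j(s,x)$ as in Appendix B, but for the auxiliary assets, and let $\Phi(s,x)=\prod_j\varphi_j(s,x_j)$. Then $\Phi(s,0)=S(s,t)$ and $\varphi_j(s,1)\le\varphi_j(s,0)$. Equation (7) holds between SOs, and at SOs $\varphi_j(s-,x)=p\varphi_j(s,0)+q\varphi_j(s,x)$.

Now let $X$ follow any policy, and let $\nu(ds)$ be its expected number of failures in $ds$. By the first inequality of Lemma 2, the expected jump of $\Phi(s,X(s))$ at an SO is non-positive. Between SOs, by (7) and Lemma 2, its drift is
$$\sum_jb_jX_j\big[\mathbb E\Phi(s,X^+)-q\Phi(s,X-e_j)\big]\le pS(s,t)\sum_jb_jX_j.$$
Since $\Phi(t,\cdot)=1$, we obtain
$$1\le S(0,t)+p\int_0^tS(s,t)\,\nu(ds).\tag{10}$$

**Step 2: the hazard rate of $S$.** Fix $s$. For auxiliary asset $j$, let $n(t)$ be its factor in $S(s,t)$, and let $n_1(t)$ be the same expectation restricted to $X_j(t)=1$. Between SOs, $n'=-pb_jn_1$ and $n_1'=a_jn-\gamma_jn_1$. So $h_j=pb_jn_1/n$ satisfies
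$$h_j'=P_j(h_j),\qquad h_j(s)=0,$$
and it is multiplied by $q$ at SOs. Thus $0\le h_j\le\eta_j$, and $\partial_tS=-HS$ with $H=\sum_jh_j$.

**Step 3: a weighted integral of $S$.** With $\hat\ell_j=p\hat f_j$ and $\hat\ell=p\hat F$, we show that
$$\int_s^TS(s,t)\,\hat\ell(t)\,dt\le\sqrt{\pi/2}\,\big(1-S(s,T)\big).\tag{11}$$
Put
$$y_j=h_j\hat\ell_j/K_j\in[0,1),\qquad y=-\sum_j\log(1-y_j).$$
At an SO the jumps of $h_j$ and $\hat\ell_j$ cancel, so $y$ is continuous. Also $y(s)=y(T)=0$. Differentiation gives $y_j'=(\hat\ell_j-h_j)(1-y_j)+\hat\ell y_j$. Since $y_j/(1-y_j)\ge-\log(1-y_j)$,
$$y'\ge\hat\ell-H+\hat\ell y.\tag{12}$$
By Lemma 5 and $h_j\le\eta_j$,
$$\hat\ell y\le\sum_j\frac{\hat\ell y_j}{1-y_j}=\sum_jh_j\,\frac{\hat\ell\,\hat\ell_j}{K_j-h_j\hat\ell_j}\le H.\tag{13}$$

Let $M(y)=\int_0^\infty e^{-yv-v^2/2}dv$ be Mills' ratio. It satisfies $M(0)=\sqrt{\pi/2}$ and $M'=yM-1<0$. Moreover, $(1-v)e^{-yv}\ge(1-v)e^{-y}$ for $y,v\ge0$, so
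$$M+M'=\int_0^\infty(1-v)e^{-yv-v^2/2}dv\ge e^{-y}\big(\sqrt{\pi/2}-1\big)>0.$$
Applying first (12) and then (13),
$$\begin{aligned}-\frac{\partial_t\big(S\,M(y)\big)}S=HM-M'y'&\ge H(M+M')-M'\hat\ell(1+y)\\&\ge\hat\ell\,(yM-M')=\hat\ell.\end{aligned}$$
Multiplying by $S$ and integrating over $[s,T]$ proves (11).

**Step 4: conclusion.** Multiply (10) by $\hat\ell(t)$, integrate over $[0,T]$ and apply (11). This gives
$$p\,\nu^{\rm P}(T)\le\sqrt{\pi/2}\,\Big[p\,\nu([0,T])+1-S(0,T)-p\int_0^TS(s,T)\,\nu(ds)\Big].$$
By (10) with $t=T$, the bracket is at most $p\,\nu([0,T])$. This proves the lower bound.

### E.4 Sharpness

For $N=1$ there are no USOs and (3) is exact. Maintaining at every SO then minimizes the number of failures, by the clock coupling, so $\nu^*=\nu^{\rm P}$.

For the site of Section 6.1, Laplace's method gives $\int_0^\infty(1+t)^Ne^{-Nt}dt\sim\sqrt{\pi/(2N)}$. Letting $T\to\infty$ and then $N\to\infty$, we get $\nu^{\rm all}/\nu^{\rm P}\to\sqrt{2/\pi}$. ∎
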